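# A Sharp Limit on Baseline-Improved Economic MPC for Single-Battery Dispatch under Demand Charges

Claude

*Autonomous unpublished manuscript*

## Abstract

Economic model predictive control (EMPC) can be tied to an online baseline through its terminal cost and terminal region. Ghosh et al. showed that this bounds the excess of a microgrid's monthly bill over that of the baseline. We ask how small any terminal ingredients can make this bound. We consider one battery, convex energy costs, inactive grid limits, a common initial state, and exact forecasts over a horizon truncated at the end of the month.

For $m$ demand charges with rates $R_i$ and a battery power range $w$, we construct terminal ingredients and a tie-breaking rule with excess at most
$$\Gamma=w\Big(\sum_i R_i-\mathbb E\max_i R_i\xi_i\Big),$$
where the $\xi_i$ are independent unit exponentials. For one demand charge, $\Gamma=0$. For the two-charge model of Ghosh et al. with power rating $P$, we have $\Gamma=2PR_1R_2/(R_1+R_2)$. We prove that no terminal ingredients guarantee less in the worst case over capacities, horizons, tariff calendars and prices. For $m\ge3$, $\Gamma$ is optimal for suitable unequal power ratings, and within a factor of two for equal ones. For the Port of San Diego battery, synthetic loads and prices force every design to lose over \$6,900 in a month.

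## 1 Introduction

A microgrid (MG) is billed over a month, while its load is forecast for about a day. Economic model predictive control (EMPC) usually bridges this gap through its terminal ingredients, i.e., a terminal cost and a terminal region. If an operator already has a dispatch rule, these ingredients can be built from it, so that the closed loop inherits its performance.

Two obstacles arise. First, the baseline is known only up to the present, whereas the terminal ingredients act at the end of the horizon. Second, demand charges price the largest grid import in a tariff period, so a single decision can be costly for the whole month.

The studies [2, 3] established average performance guarantees with respect to steady or periodic operation. The authors of [4] allowed demand charges and an arbitrary reference trajectory, which must be known in advance. More recently, [5] built terminal ingredients from rollouts of a known policy with a Lipschitz value function.

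Ghosh, Khurram, Cortes-Aguirre, Kleissl and Martínez [1] require only the past and present of the baseline. Using the running-peak states of [6], they give three designs for an MG with a non-coincident demand charge of rate $R_1$ and an on-peak demand charge of rate $R_2$. Their designs assume energy prices that are periodic or of bounded variation. The certified monthly excess [1, Appendix D] is at least
$$2(R_1+R_2)\,\hat b\,\Big(1+\frac1{1-\lambda}\Big),\tag{1}$$
where $\hat b$ is the grid import limit and $\lambda\in(0,1)$ is a design parameter. In their simulations, some designs cost more than the baseline even with perfect forecasts. This leaves open whether better terminal ingredients would remove the excess.

Lower bounds from online peak minimization [7–9] do not answer this question. They compare an arbitrary causal controller with the clairvoyant optimum. Against an online baseline, an arbitrary causal controller has zero excess, since it can copy the baseline. Any obstruction must therefore come from optimizing the economic cost over the horizon. Plain receding horizon control can perform poorly at every horizon [10], and deterministic plans are known to undervalue flexibility [11]. On the other hand, MPC can reproduce an optimal policy if its stage cost may also be modified [12].

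The present work keeps the economic stage cost and allows arbitrary terminal ingredients. For the MG model of [1], it determines the best worst-case monthly guarantee in this class.

## 2 Contributions

All results concern the single-battery model of Section 4.

1. We construct a design whose monthly excess is at most $\Gamma$ for every horizon, baseline and sequence of convex energy costs (Theorem 3). The design also recovers any baseline cost that the forecast already shows to be wasted. With one demand charge, its bill never exceeds that of the baseline.

2. We prove a lower bound for all terminal ingredients (Theorem 5). It matches $\Gamma$, in the worst case over capacities, horizons, calendars and prices, when the discharge rating is $\nu$ times the charge rating for an integer $\nu\ge m-1$. This includes the model of [1]. Corollary 6 treats equal power ratings for every $m$.

3. We give an explicit example with the battery, horizon and demand tariff of [1], using synthetic loads and energy prices (Proposition 7).

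Sections 3 and 4 fix the notation and the problem. Section 5 presents the design, and Section 6 the lower bound. Section 7 contains the case study, Section 8 discusses the results, and Section 9 concludes.

## 3 Notations

We write $\mathcal M=\{1,\dots,m\}$ and $[a]_+=\max\{a,0\}$. The vector of ones is $\mathbf 1$, and vector inequalities hold componentwise. Let $\xi_1,\dots,\xi_m$ be independent exponential random variables of mean one. For $S\subseteq\mathcal M$, put
$$v(S)=\mathbb E\max_{i\in S}R_i\xi_i,\qquad v(\emptyset)=0.$$

## 4 Problem formulation

### 4.1 System description

A month consists of the steps $t=0,\dots,T-1$. We measure stored energy in units of power times one step. The battery obeys
$$s(t+1)=s(t)+u(t),\qquad 0\le s(t)\le E,\qquad -P_d\le u(t)\le P_c,\tag{2}$$
where $P_c,P_d>0$. Its power range is $w=P_c+P_d$. The net load is $d(t)$, and the grid import is $d(t)+u(t)$.

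Demand charge $i\in\mathcal M$ has rate $R_i>0$ and applies on a set of steps $\mathcal T_i$. These sets form the *calendar* and may overlap. The running peak starts at $p_i(0)=0$. It is updated to $\max\{p_i(t),d(t)+u(t)\}$ if $t\in\mathcal T_i$, and is otherwise unchanged. The monthly bill is
$$J=\sum_{t=0}^{T-1}\phi_t(u(t))+\sum_{i\in\mathcal M}R_i\,p_i(T).$$
A superscript $r$ denotes the baseline.

**Assumption 1 (Costs and constraints).** Each energy cost $\phi_t$ is convex and continuous. Limits on the grid import are never active.

**Assumption 2 (Available information).** The baseline satisfies (2), with $s^r(0)=s(0)$. At time $t$, the controller knows the calendar and the baseline inputs up to and including $u^r(t)$. It also knows $d(k)$ and $\phi_k$ for $k<\tau:=\min\{t+N,T\}$.

The model of [1] has $m=2$ and $P_c=P_d=P$. Its set $\mathcal T_1$ is the whole month, and
$$\phi_t(u)=r(t)\big(d(t)+u+\kappa|u|\big).\tag{3}$$
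Here $r(t)$ is the energy price per step, and $\kappa=(1-\eta)/2\in[0,\tfrac12]$ accounts for the round-trip efficiency $\eta$.

### 4.2 Receding horizon economic MPC

A *plan from $(k,s)$* is a solution of (2) that starts in state $s$ at time $k$ and runs to time $\tau$. A plan $X$ has states $X_j$, inputs $u^X_j$ and energy cost $C(X)=\sum_j\phi_j(u_j^X)$. At time $t$, the EMPC solves
$$\begin{aligned}\text{minimize}\quad& C(X)+\sum_iR_i\,p_i(\tau|t)+V_f\big(X_\tau,p(\tau|t)\big)\\ \text{subject to}\quad&\big(X_\tau,p(\tau|t)\big)\in\mathcal X_f\end{aligned}\tag{4}$$
over plans from $(t,s(t))$, where $p(\cdot|t)$ denotes the predicted peaks. The first input is then applied.

**Definition (Terminal design).** A *terminal design* selects, at each time, a function $V_f$, a set $\mathcal X_f$ and a minimizer of (4). The selection may depend in any way on the information in Assumption 2.

**Remark (Relation to the designs in [1]).** The time weights on the peaks in [1] telescope, so they can be absorbed into $V_f$. The third design of [1] also penalizes the next-step peaks. To cover it, our lower bounds allow any nondecreasing function of $p(t+1|t)$ to be added to (4). They also allow randomization and advance knowledge of all prices, and they do not use the truncation of the horizon at $T$.

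## 5 Design of the terminal ingredients

We first choose caps on the peaks. We then choose the terminal state so that the energy cost is no larger than that of the baseline.

### 5.1 Peak caps

A plan *respects* $\pi\in\mathbb R^m$ if its import is at most $\pi_i$ at each of its steps in $\mathcal T_i$, for every $i$. Define
$$K_t=\big\{\pi\ge p^r(t+1):\ \text{some plan from }(t+1,s^r(t+1))\text{ respects }\pi\big\}.$$
These are the caps under which the baseline could finish the current window.

The set $K_t$ is a polyhedron, is closed under increasing coordinates, and contains $p^r(T)$. Moreover, $K_{t+1}\subseteq K_t$: a plan for $K_{t+1}$ can be prefixed with $u^r(t+1)$ and truncated.

Every $x\in K_t$ satisfies $x_j\ge d(k)-P_d$ for all $k\in\mathcal T_j$ with $k<\tau$. No import at these steps can therefore exceed $x_j+w$. This gives the following property.

> **(W)** If $x,x'\in K_t$, then replacing $x'_j$ by $\min\{x'_j,x_j+w\}$ keeps $x'$ in $K_t$.

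We need a nondecreasing selection $\pi(t)\in K_t$ of small cost. This is a form of online covering [13], with additive loss. For $L\subseteq\mathcal M$, put
$$\omega_t(L)=\min_{x\in K_t}\sum_{i\in L}R_ix_i,\qquad \gamma(L)=w\Big[\sum_{i\in L}R_i-v(\mathcal M)+v(\mathcal M\setminus L)\Big].$$
Thus $\gamma(\emptyset)=0$ and $\gamma(\mathcal M)=\Gamma$. Starting from $\pi(-1)=0$, let $\pi(t)$ maximize $\sum_i\pi_i$ subject to
$$\pi\ge\pi(t-1),\qquad \sum_{i\in L}R_i\pi_i\le\omega_t(L)+\gamma(L)\quad\text{for all }L\subseteq\mathcal M.\tag{5}$$

**Proposition 1 (Feasibility and cost of the caps).** *The caps are well defined, $\pi(t)\in K_t$ for every $t$, and*
$$\sum_iR_i\pi_i(T-1)\le\sum_iR_ip_i^r(T)+\Gamma.$$

**Proof.** For a random variable $M\ge0$ independent of $\xi_j$, memorylessness gives $\mathbb E[R_j\xi_j-M]_+=R_j\Pr(R_j\xi_j>M)$. Hence, for $j\in L$,
$$\gamma(L)-\gamma(L\setminus\{j\})=wR_j\big(1-q_j(L)\big),\tag{6}$$
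where $q_j(L)$ is the probability that $R_j\xi_j>R_i\xi_i$ for all $i\notin L$.

In particular, $\gamma\ge0$. Each $\omega_t(L)$ is nonnegative and nondecreasing in $t$, so $\pi(t-1)$ is feasible for (5). The constraints for singletons make the feasible set bounded. Thus $\pi(t)$ exists. The cost bound is the constraint for $L=\mathcal M$, since $p^r(T)\in K_{T-1}$.

It remains to show that $\pi=\pi(t)$ belongs to $K_t$. Call $L$ *tight* if its constraint holds with equality. By maximality, every index lies in a tight set. For each tight $L$, let $x^L\in K_t$ attain $\omega_t(L)$. Subtracting the constraint for $L\setminus\{j\}$ from the equality for $L$, and using (6), yields
$$x_j^L\le\pi_j-w\big(1-q_j(L)\big),\qquad j\in L.\tag{7}$$

Order the indices by decreasing $R_i\xi_i$. Let $\mathbf L$ be a tight set containing the longest possible initial segment of this order, with ties broken by a fixed rule. Put $Q_j=\Pr(j\in\mathbf L)$.

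Suppose that $L$ is tight, $j\in L$, and $j$ precedes every index outside $L$. Then $L$ contains the initial segment ending at $j$, and so does $\mathbf L$. Therefore $Q_j\ge q_j(L)$, and (7) gives
$$x^L_j\le\pi_j-w(1-Q_j)\qquad\text{for all tight }L\ni j.$$
Each $j$ lies in some tight set. By (W), we may therefore lower the points $x^L$ within $K_t$ so that also $x_j^L\le\pi_j+wQ_j$ for all $j$ and all tight $L$. Then
$$\mathbb E\,x_j^{\mathbf L}\le Q_j\big(\pi_j-w(1-Q_j)\big)+(1-Q_j)(\pi_j+wQ_j)=\pi_j.$$
By convexity, $\mathbb E\,x^{\mathbf L}\in K_t$. Hence $\pi\in K_t$. ∎

### 5.2 Terminal state

Fix $t$ and write $y=s^r(t+1)$. Let $\bar u_k$ be the largest input, not exceeding $P_c$, that respects $\pi(t)$ at step $k$. Note that $u^r(t)\le\bar u_t$.

Let $X$ and $Y$ be plans with the same starting time. We say that $X$ *covers* $Y$ if
$$X_\tau=Y_\tau\quad\text{and}\quad u_k^X\le\max\{u^Y_k,\bar u_k\}\ \text{ for all }k.$$
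This relation is reflexive and transitive. The *visible waste* of the baseline is
$$\delta(t)=\inf_Y\max_Z\,\big[C(Y)-C(Z)\big]\ge0.$$
Here $Y$ ranges over plans from $(t,s^r(t))$ that begin with $u^r(t)$, and $Z$ over plans from $(t,s^r(t))$ that cover $Y$. It is the loss caused by the current baseline input, whatever the baseline does next.

Let $z^+$ be the largest final state of a plan from $(t+1,y)$ that respects $\pi(t)$. Let $z^-$ be the smallest final state of any plan from $(t+1,y)$. We use two plans from $(t,s(t))$:

- $X^+$ is a cheapest plan to $z^+$ that respects $\pi(t)$.
- $X^-$ is a cheapest plan to $z^-$ whose first input is at most $\bar u_t$.

Denote their first inputs by $u^+$ and $u^-$. Let $u^\circ=y-s(t)$ be the input that would join the baseline. The controller applies
$$u(t)=\begin{cases}u^-&\text{if }u^\circ<u^-,\\ u^\circ&\text{if }u^-\le u^\circ\le u^+,\\ u^+&\text{otherwise.}\end{cases}\tag{8}$$

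Solving for two extreme terminal states is a device from the study of forecast horizons; see [14] and its references. Projecting onto an interval between two optimal solutions also appears in lazy capacity provisioning [15]. Here the projected point is the baseline state.

**Proposition 2 (Realization and energy cost).** *Let $\pi(t)\in K_t$ be nondecreasing and chosen causally. Then (8) is well defined and is the closed loop of a terminal design. It satisfies $p(t+1)\le\pi(t)$, $s(T)=s^r(T)$, and*
$$\sum_t\phi_t(u(t))\le\sum_t\big[\phi_t(u^r(t))-\delta(t)\big].$$

**Proof.** Put $\Delta(t)=\sum_{k<t}[\phi_k(u(k))-\phi_k(u^r(k))+\delta(k)]$. We prove the following statement by induction.

> **H($t$)** Every plan $Y$ from $(t,s^r(t))$ is covered by a plan $X$ from $(t,s(t))$ with $\Delta(t)+C(X)\le C(Y)$.

H(0) is immediate. Assume H($t$), and let $Y$ be a plan from $(t+1,y)$. Prefix it with $u^r(t)$, use the definition of $\delta(t)$, and apply H($t$). We obtain a plan $\hat X$ from $(t,s(t))$ whose first input is at most $\bar u_t$, whose tail covers $Y$, and for which
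$$\Delta(t)+\delta(t)+C(\hat X)\le\phi_t(u^r(t))+C(Y).\tag{9}$$
In particular, $X^+$ and $X^-$ exist. Also $u(t)\le\bar u_t$, so $p(t+1)\le\pi(t)$ by induction.

*Realization.* For $\theta\in[0,1]$, take
$$V_f=-\sum_iR_ip_i,\qquad \mathcal X_f=\big\{(s,p):\ s=(1-\theta)z^++\theta z^-,\ \ 0\le p\le\pi(t)+\theta w\mathbf 1\big\}.\tag{10}$$
Then (4) becomes the problem $\mathcal P_\theta$ of finding a cheapest plan to this final state that respects $\pi(t)+\theta w\mathbf 1$. The caps are inactive at $\theta=1$, so $(1-\theta)X^++\theta X^-$ is feasible for $\mathcal P_\theta$.

By Hoffman's bound [16], a nonempty polyhedron $\{x:Ax\le b\}$ depends continuously on $b$ in the Hausdorff metric. By Berge's maximum theorem, the set of optimal first inputs of $\mathcal P_\theta$ is therefore upper hemicontinuous in $\theta$. It is a nonempty compact interval for each $\theta$. Its union $\mathcal I$ over $\theta\in[0,1]$ is thus an interval.

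Clearly $u^+\in\mathcal I$. If some solution of $\mathcal P_1$ has first input at most $\bar u_t$, then $X^-$ solves $\mathcal P_1$. Otherwise, convexity forces $u^-=\bar u_t$, which lies between $u^+$ and an optimal first input of $\mathcal P_1$. In both cases $u^-\in\mathcal I$. Hence $u(t)\in\mathcal I$, as required.

*The case $u(t)=u^\circ$.* Take a solution of some $\mathcal P_\theta$ with this first input. Its tail is a plan from $(t+1,y)$. Apply (9) to this tail. The resulting $\hat X$ is feasible for $\mathcal P_\theta$, so optimality gives $\Delta(t+1)\le0$. As $s(t+1)=y$, each plan from $(t+1,y)$ now covers itself with the required inequality.

*The remaining cases.* Let $\epsilon=1$ in the first case of (8), and $\epsilon=-1$ in the third. Let $X$ be the tail of $X^-$ or $X^+$, respectively. Then $\epsilon(X_{t+1}-y)>0$. Given any plan $Y$ from $(t+1,y)$, define
$$e_k=\min_{t+1\le j\le k}\big[\epsilon(X_j-Y_j)\big]_+,\qquad X'=Y+\epsilon e,\qquad Y'=X-\epsilon e.$$
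The paths $X'$ and $Y'$ start at $s(t+1)$ and $y$. Their states lie between those of $X$ and $Y$.

Whenever $e_{k+1}\ne e_k$, we have $\epsilon(u_k^X-u_k^Y)\le e_{k+1}-e_k<0$. So, at every step, the two new inputs lie between $u_k^X$ and $u_k^Y$ and have the same sum. Thus $X'$ and $Y'$ are plans, and convexity gives
$$C(X')+C(Y')\le C(X)+C(Y).\tag{11}$$

If $\epsilon=1$, then $Y'$ ends at $z^--e_\tau$, which forces $e_\tau=0$. The inputs of $X'$ do not exceed those of $Y$.

If $\epsilon=-1$, the inputs of $Y'$ do not exceed those of $X$. Hence $Y'$ respects $\pi(t)$ and ends at $z^++e_\tau$, which again forces $e_\tau=0$. The inputs of $X'$ are at most $\max\{u_k^Y,u_k^X\}\le\max\{u^Y_k,\bar u_k\}$.

In both cases $X'$ covers $Y$. Applying (9) to $Y'$ gives a plan that is feasible in the problem defining $X^-$ or $X^+$, respectively. Hence $\Delta(t+1)+C(X)\le C(Y')$. With (11), we obtain
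$$\Delta(t+1)+C(X')\le C(Y).$$

*Advancing the window.* Covering and the cost inequality are preserved when the same final input is appended to both plans, and when the caps increase. This proves H($t+1$). At time $T$ the plans have no inputs, and H($T$) states that $s(T)=s^r(T)$ and $\Delta(T)\le0$. ∎

**Theorem 3 (Monthly guarantee).** *Under Assumptions 1 and 2, for every $N\ge1$, the terminal design given by (5), (8) and (10) is feasible at all times. It satisfies $s(T)=s^r(T)$ and*
$$J\le J^r+\Gamma-\sum_{t=0}^{T-1}\delta(t).$$

**Proof.** Add the inequalities of Propositions 1 and 2, and use $p(T)\le\pi(T-1)$. ∎

**Remark (Values and implementation).** We have $\Gamma=0$ for $m=1$, and $\Gamma=wR_1R_2/(R_1+R_2)$ for $m=2$. The caps require $2^m$ linear programs per step. The parameter $\theta$ need not be computed, since (8) gives the input directly. If (4) has several minimizers, (8) acts as the tie-breaking rule.

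## 6 A lower bound for all terminal ingredients

The lower bound uses an effect noted in [1, Appendix A]: a plan treats its predicted peaks as already paid for. We arrange that some peak must rise, while it is not yet known which one should. Every optimal plan then sells the stored energy that would have allowed the controller to wait.

Consider costs (3) and consecutive blocks of steps $\mathcal B_1,\dots,\mathcal B_4$, of total length at most $N$. They are a high-price period, a short load event, a recharge period and a long load event.

Some steps of $\mathcal B_2\cup\mathcal B_4$ are *marked* with a type $i\in\mathcal M$. For a plan made during $\mathcal B_1$, let $a_i$ be its largest input on the marked steps of type $i$. The *ceiling* of such a step is $a_i$, and the ceiling of an unmarked step is $P_c$.

**Lemma 4 (Forced sale of the reserve).** *Let $\sigma\ge0$, and suppose the following.*

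1. *$|\mathcal B_1|P_d\ge E$ and $|\mathcal B_3|P_c>E$.*
2. *The price is $r_H$ on $\mathcal B_1$ and $r_L$ on $\mathcal B_2\cup\mathcal B_3$, with $(1-\kappa)r_H>(1+\kappa)r_L>0$.*
3. *At each $t\in\mathcal B_1$, the peaks $p(\tau|t)$ depend on the plan only through the numbers $a_i$.*
4. *For every plan made during $\mathcal B_1$, the ceilings sum to at least $-\sigma$ over every initial part of $\mathcal B_2$.*

*Then every terminal design enters $\mathcal B_2$ with $s\le\sigma$.*

**Proof.** Let $t_2$ be the first step of $\mathcal B_2$. We show by induction that $s(t)\le\sigma+P_d(t_2-t)$. This holds at the start of $\mathcal B_1$ by condition 1. Assume it at $t\in\mathcal B_1$. It suffices to show that the selected plan $X$ has $X_{t_2}\le\sigma$.

Suppose that $X_{t_2}>\sigma$. Then some input of $X$ in $\mathcal B_1$ exceeds $-P_d$. Let $k$ be the last such step. Let $j$ be the first step of $\mathcal B_2\cup\mathcal B_3$ whose input is below its ceiling. This step exists, because charging at $P_c$ throughout $\mathcal B_3$ would overfill the battery.

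The states $X_{k+1},\dots,X_{t_2}$ are at least $X_{t_2}$. By condition 4, the states $X_{t_2},\dots,X_j$ are at least $X_{t_2}-\sigma>0$. We may therefore lower $u^X_k$ and raise $u^X_j$ by a small $\zeta>0$, staying below the ceiling at $j$.

This preserves $X_\tau$ and every $a_i$, and hence the whole terminal state. It does not increase $p(t+1|t)$. It lowers the energy cost by at least
$$\zeta\big[(1-\kappa)r_H-(1+\kappa)r_L\big]>0,$$
which contradicts optimality. ∎

**Theorem 5 (Optimality of the guarantee).** *Fix $m\ge2$, the rates $R_i$ and $\kappa\in[0,\frac12]$. Let $P_d=\nu P_c$ for an integer $\nu\ge m-1$. For every $\varepsilon>0$, there exist*

- *a capacity $E$, a horizon $N$ and a month length $T$,*
- *a calendar in which $\mathcal T_1$ is the whole month,*
- *costs (3) with positive $N$-periodic prices,*
- *finitely many load profiles, and a baseline rule using the same forecasts as the controller,*

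*such that every terminal design has $J\ge J^r+\Gamma-\varepsilon$ on one of the profiles. For randomized designs, this holds in expectation.*

**Proof.** For $2\le\ell\le m$, put $c_\ell=P_c$ and $f_\ell=\nu+1-\ell$. Until the last line, we use only that $0<c_\ell\le P_c$, that $f_\ell$ is a nonnegative integer, and that
$$(\ell-1)c_\ell+f_\ell P_c=P_d.\tag{12}$$
Fix a large integer $n$. Put $E=nmP_d$ and $\sigma=(m+1)P_d$.

*Calendar and prices.* The month has one segment of $2N$ steps for each nonempty $S\subseteq\mathcal M$, in order of nonincreasing $|S|$.

If $|S|=\ell\ge2$, a *cycle* consists of one marked step of each type in $S$, followed by $f_\ell$ unmarked steps. The segment begins with the four blocks:

- $\mathcal B_1$ and $\mathcal B_3$ each have $\lfloor E/\min\{P_c,P_d\}\rfloor+1$ steps.
- $\mathcal B_2$ has $n$ cycles.
- $\mathcal B_4$ has $n^2m$ cycles.

If $|S|=1$, the segment begins with $\mathcal B_1$, followed by one marked step of the type in $S$. Choose $N$ at least the total length of the four blocks in any segment.

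For $i\ge2$, let $\mathcal T_i$ consist of the marked steps of type $i$. The price is $4r_0$ on the first $|\mathcal B_1|$ steps of each period of length $N$, and $r_0>0$ elsewhere.

*Loads.* Let $S_m=\mathcal M$. Let $i_\ell$ minimize $R_i\xi_i$ over $S_\ell$, and put $S_{\ell-1}=S_\ell\setminus\{i_\ell\}$. Given $S_m,\dots,S_\ell$, we have
$$\Pr(i_\ell=i)=\frac1{R_i\Lambda_\ell}\quad(i\in S_\ell),\qquad \Lambda_\ell=\sum_{j\in S_\ell}\frac1{R_j}.\tag{13}$$
In the segment of $S_\ell$, a marked step of type $i$ has load $D_i^\ell$, where
$$D_1^\ell=(2m-\ell+1)w,\qquad D_i^\ell=(m-\ell+1)w\quad(i\ge2).$$
For $\ell\ge2$, the load is $-i_\ell$ exactly $N$ steps after the last step of $\mathcal B_2$ in this segment. The forecast therefore first reveals $i_\ell$ at the start of $\mathcal B_3$. All other loads are zero.

The successive loads of each type increase by $w$. Also, every import outside the loaded steps of type 1 is at most $mw+P_c=D_1^m-P_d$. Consequently, for every dispatch, peak $i$ is attained on the marked steps of type $i$ in the latest segment where that type was loaded.

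*Baseline.* In the segment of $S_\ell$, with $\ell\ge2$, the baseline fills the battery during $\mathcal B_1$. During $\mathcal B_2$, it applies $-P_d$ on the marked steps and idles on the others. During $\mathcal B_3$, it moves to $s=P_d$.

During $\mathcal B_4$, it applies $-P_d$ on type $i_\ell$, $c_\ell$ on the other types, and $P_c$ on unmarked steps. By (12), the state returns to $P_d$ after each cycle and stays in $[0,2P_d]$.

In the segment of $S_1$, it fills the battery and applies $-P_d$ on the marked step. At all other times it idles. Its final peaks are
$$p^r_{i_\ell}(T)=D_{i_\ell}^\ell-P_d,\qquad 1\le\ell\le m.$$

*Closed loop.* Consider the segment of $S_\ell$, with $\ell\ge2$. Conditions 1–3 of Lemma 4 hold by construction. Any plan made during $\mathcal B_1$ is feasible on $\mathcal B_4$, so
$$\sum_{i\in S_\ell}a_i+f_\ell P_c\ge-\frac{E}{n^2m}=-\frac{P_d}{n}.$$
The ceilings of up to $n$ complete cycles thus sum to at least $-P_d$. Those of a partial cycle sum to at least $-mP_d$. This verifies condition 4, so the controller enters $\mathcal B_2$ with $s\le\sigma$.

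Let $a_i^*$ be its largest realized input on type $i$ in $\mathcal B_2$. The state remains nonnegative, so $n\big(\sum_{i\in S_\ell}a_i^*+f_\ell P_c\big)\ge-\sigma$. By (12),
$$\sum_{i\in S_\ell}(a_i^*+P_d)\ge(\ell-1)(P_d+c_\ell)-\frac\sigma n.\tag{14}$$
The excess on charge $i_\ell$ is at least $R_{i_\ell}(a^*_{i_\ell}+P_d)$, and the numbers $a_i^*$ are fixed before $i_\ell$ is revealed. The excess on charge $i_1$ is nonnegative. The energy costs of any two dispatches differ by at most $6r_0wT$. Hence (13) and (14) give
$$\mathbb E[J-J^r]\ge\sum_{\ell=2}^m\Big[(\ell-1)(P_d+c_\ell)-\frac\sigma n\Big]\,\mathbb E\frac1{\Lambda_\ell}-6r_0wT.\tag{15}$$
Choosing $n$ large and then $r_0$ small makes the total error less than $\varepsilon$.

*Evaluation.* Regard the $R_i\xi_i$ as independent lifetimes. The mean time during which exactly $\ell$ of them survive is $\mathbb E[1/\Lambda_\ell]$. Therefore
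$$\sum_{\ell=1}^m\ell\,\mathbb E\frac1{\Lambda_\ell}=\sum_iR_i,\qquad \sum_{\ell=1}^m\mathbb E\frac1{\Lambda_\ell}=v(\mathcal M).$$
Since $P_d+c_\ell=w$, the main term of (15) equals $\Gamma$. ∎

For given rates and power ratings, let $\Gamma^*$ be the smallest constant with the following property. For every capacity, horizon, month length and calendar, some terminal design guarantees $J\le J^r+\Gamma^*$ for all data and baselines satisfying Assumptions 1 and 2.

**Corollary 6 (Equal power ratings).** *Let $P_c=P_d=P$.*

1. *For $m=1$, $\Gamma^*=0$. For $m=2$,*
$$\Gamma^*=\frac{2P\,R_1R_2}{R_1+R_2}.$$
2. *For every $m$, $\Gamma/2\le\Gamma^*\le\Gamma$.*
3. *If all rates equal $R$, then $\Gamma^*=(m-1)PR$.*

**Proof.** The baseline may be optimal, so $\Gamma^*\ge0$. Part 1 and the upper bound in part 2 now follow from Theorems 3 and 5.

For the remaining lower bounds, take $f_\ell=0$ and $c_\ell=P/(\ell-1)$, which satisfy (12). Since $P+c_\ell\ge w/2$, (15) proves part 2. With equal rates, $\Lambda_\ell=\ell/R$, so each main term of (15) equals $PR$.

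For the upper bound in part 3, use $\gamma(L)=PR\min\{|L|,m-1\}$ in (5). Only the inclusion $\pi(t)\in K_t$ needs a new argument. If $\mathcal M$ is tight, the subtraction that led to (7) gives $\pi\ge x^{\mathcal M}$.

Otherwise, each $j$ lies in a tight proper subset $L$, and the same subtraction gives $\pi_j\ge x_j^L+P$. Then $\pi_j\ge p_j^r(t+1)$, and $\pi_j\ge d(k)$ for all $k\in\mathcal T_j$ with $k<\tau$. The idle plan therefore respects $\pi$. In both cases $\pi\in K_t$, and Proposition 2 applies. ∎

## 7 Case study

Theorem 5 uses a rapidly alternating calendar and small energy prices. We now show that a comparable loss occurs with the Port of San Diego parameters of [1, Appendix C].

The step is 15 minutes, $N=96$, $P=700$ kW and $\kappa=0.1$. The usable capacity is 1,500 kWh, so $E=6000$, and $s(0)=3000$. The rates are $R_1=24.48$ and $R_2=19.19$ dollars per kW. On-peak hours are 16:00–21:00, and we take a month of 31 days.

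We raise the flat energy price of \$0.10/kWh used in [1] to \$0.125/kWh from 18:15 to 20:45 each day. The loads are synthetic.

**Proposition 7 (Monthly loss for the San Diego battery).** *With these parameters, there are two load profiles and a baseline rule using the same forecasts such that every terminal design exceeds the baseline bill by more than \$6,900 on one profile. The design of Theorem 3 never exceeds it by more than \$15,061.*

**Proof.** The upper bound holds because $\Gamma<15061$. For the lower bound, use the following blocks. A marked step has type 2 if it is on-peak, and type 1 otherwise.

| Block | Steps | Time | Marked steps |
|---|---|---|---|
| $\mathcal B_1$ | 73–82 | day 1, 18:15–20:45 | none |
| $\mathcal B_2$ | 83–84 | day 1, 20:45–21:15 | one of type 2, then one of type 1 |
| $\mathcal B_3$ | 85–150 | until day 2, 13:45 | none |
| $\mathcal B_4$ | 151–168 | day 2, 13:45–18:15 | nine of type 1, then nine of type 2 |

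Marked steps have loads $D_1=2800$ and $D_2=1400$ kW. Profile 1 has an additional load $D_1+P$ at the off-peak step 240. Profile 2 instead has the load $D_2+P$ at the on-peak step 256. All other loads are zero. The forecasts agree throughout $\mathcal B_2$, but differ before $\mathcal B_4$ begins.

Let $W=E/9$. A plan made during $\mathcal B_1$ has terminal peaks $D_i+a_i$. Its feasibility on $\mathcal B_4$ gives $a_2\ge-W$ and $a_1+a_2\ge-W$. Lemma 4 therefore applies with $\sigma=W$, and
$$u(83)+u(84)\ge-W.\tag{16}$$

The baseline fills the battery before $\mathcal B_1$, discharges at power $W$ on both steps of $\mathcal B_2$, and refills during $\mathcal B_3$. In profile $i$, it idles on the steps of type $i$ in $\mathcal B_4$, and discharges at power $W$ on the others. It then charges at $P$ at step 200 and discharges at $P$ under the additional load. Its peaks are $(D_1,D_2-W)$ in profile 1 and $(D_1-W,D_2)$ in profile 2.

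In profile $i$, every dispatch has $p_i(T)\ge D_i$. The excess in demand charges is thus at least $R_2(u(83)+W)$ in profile 1, and at least $R_1(u(84)+W)$ in profile 2. Give profile $i$ probability $R_i/(R_1+R_2)$. By (16), the mean excess is at least
$$W\frac{R_1R_2}{R_1+R_2}>7171.$$

It remains to compare the energy costs due to the battery. The baseline buys less than 1,259 kWh at an effective \$0.11/kWh, and sells more than 2,008 kWh at \$0.09/kWh. Its cost is therefore negative.

For any dispatch, a signed charge of $g$ kWh costs at least $0.11g$ at a low-price step, and at least $0.1125g$ at a high-price step. The net charge is at least $-750$ kWh over the month, and at least $-1500$ kWh over each high-price period. The controller's cost is thus at least
$$-0.11\cdot750-0.0025\cdot1500\cdot31>-199.$$
The mean excess in the total bill therefore exceeds \$6,900. ∎

## 8 Results and discussion

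For the San Diego parameters and any $\hat b\ge700$ kW, expression (1) exceeds \$122,000 for every $\lambda$. It diverges as $\lambda\to1$, the value used in the simulations of [1]. Theorem 3 guarantees \$15,061 and needs no condition on how prices vary. Proposition 7 shows that, for the prices used there, no terminal design improves this guarantee by a factor of 2.2.

The loss also recurs. The proof of Theorem 5 works from any initial state of charge. If the peaks are reset monthly and the profiles are drawn independently, every design loses at least $\Gamma-\varepsilon$ per month in expectation.

The lower bound concerns the architecture (4). Copying the baseline gives zero excess, but this is not always a receding horizon solution. With two demand charges, the baseline may hold energy solely to postpone the choice of which peak to raise. Each predicted plan has already made that choice, so no function of its terminal state can reward the reserve. With one demand charge there is no such choice, and terminal ingredients suffice.

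## 9 Conclusions and future work

For one battery under Assumptions 1 and 2, we constructed terminal ingredients whose monthly excess over any online baseline is at most $\Gamma$. The excess vanishes for one demand charge. For the two-charge model of [1], the best worst-case guarantee is exactly $2PR_1R_2/(R_1+R_2)$.

Two constants remain undetermined. One is the exact value for a fixed capacity, horizon and calendar. The other is the value for three or more unequal demand rates with equal power ratings, which we locate within a factor of two. Extending Theorem 3 to forecast errors or to several batteries is also open.
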